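# An Error Plateau for Importance Sampling with an Estimated Markovian Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much off-policy evaluation can gain from estimating a Markovian behavior policy. In finite Markov decision processes where the behavior and evaluation policies have the same support, we analyze per-decision importance sampling with a time-dependent Markovian policy fitted by weighted maximum likelihood. Its asymptotic variance is at most that of count-based regression importance sampling with any history length. In deterministic environments it is exact once every reachable time–state–action triple has been seen.

Our main result is a limit on all such methods. We give a family of problems with $N$ state–action pairs, a large horizon $L$, noisy rewards and constant per-step divergence $D$ between the policies. On this family, the best worst-case mean squared error from one estimated Markovian policy equals $L/N$, up to logarithmic factors, at every sample size from $2N\log(NL)$ to $e^{(1-\varepsilon)DL}$. The lower bound covers every fitting rule that ignores rewards and keeps its nonzero one-step ratios within $\exp(\pm\mathrm{poly}(N,L))$. In contrast, fitting a separate Markovian policy to each small batch of trajectories, given a known coverage bound, is minimax optimal up to one logarithm.

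## 1 Introduction

Off-policy evaluation estimates the value of an evaluation policy $\pi_e$ from trajectories collected by a behavior policy $\pi_b$. Importance sampling does this by multiplying ratios of action probabilities along each trajectory. Hanna, Niekum and Stone (2019) showed that it can help to replace $\pi_b$ in these ratios by a maximum likelihood estimate from the same data. Their *regression importance sampling* estimator $\mathrm{RIS}(n)$ conditions the estimate on $n$ steps of history.

In their analysis, a Markovian estimate removes only part of the sampling error, and removing all of it takes the full history. Zhou et al. (2025) later proved that more history never increases the asymptotic variance. Their finite-sample remainder is exponential in the horizon. Both works fix the fitting rule, so they leave open whether the obstacle is the Markovian policy class or the way it is fitted.

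We study this question for per-decision importance sampling in finite problems whose two policies have the same support. The estimated policy may depend on the time step. We obtain three results.

1. **History is not needed to correct action sampling error.** A weighted Markovian fit has asymptotic variance at most that of every count-based $\mathrm{RIS}(n)$. In deterministic environments, the sample size that makes it exact is logarithmic in the horizon when per-step coverage is fixed (Theorem 1).

2. **One Markovian policy cannot make use of a large sample.** On a family of problems with noisy rewards, this fit reaches error $O(L/N)$ with $2N\log(NL)$ trajectories. No reward-independent Markovian fit obeying a mild range condition gains more than a cubed logarithm over it, even with $e^{(1-\varepsilon)DL}$ trajectories. With $e^{(1+\varepsilon)DL}$ trajectories, the error is exponentially small (Theorem 3).

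3. **Many Markovian policies can.** Averaging the estimator over small batches, sized by a known coverage bound, gives the minimax rate up to one logarithm (Theorem 2).

The second result is the main contribution. The fitting rule may know $\pi_b$ and the dynamics, look ahead in the data, and be inconsistent on purpose. The bound therefore also applies to regularization, early stopping and model selection, whenever these ignore rewards and respect the range condition.

## 2 Preliminaries

This section fixes notation and defines the class of estimators we study.

### 2.1 Notation

The Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, with $|\mathcal A|\ge2$ and $N=|\mathcal S||\mathcal A|$. Time runs over $t=1,\dots,L$, and rewards lie in $[0,1]$. Transitions, reward distributions and policies may depend on $t$, so discounting can be absorbed into the rewards. We omit the time index on $\pi_e$ and $\pi_b$, both of which are Markovian.

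A trajectory is $H=(S_1,A_1,R_1,\dots,S_L,A_L,R_L)$, and its return is $g(H)=\sum_tR_t$. We observe $m$ independent trajectories $H^1,\dots,H^m$ from $\pi_b$ and estimate $v=\mathbf E_{\pi_e}[g(H)]$ under mean squared error (MSE).

**Assumption 1** (Common support). $\pi_e(a|s)>0$ if and only if $\pi_b(a|s)>0$.

This assumption is in force throughout. Let $d^e_t$ and $d^b_t$ be the laws of $(S_t,A_t)$ under the two policies. Call $(t,s,a)$ *reachable* if $d^b_t(s,a)>0$, and let $d_{\min}$ be the smallest such probability. By a union bound, the data miss some reachable triple with probability at most
$$\kappa_m=LN\,e^{-m d_{\min}}.$$

Let $Q_t,V_t$ be the value functions of $\pi_e$, with $V_{L+1}=0$. The environment's noise is described by
$$\delta_0=V_1(S_1)-v,\qquad \delta_t=R_t+V_{t+1}(S_{t+1})-Q_t(S_t,A_t),\qquad \sigma^2=\sum_{t=0}^L\mathbf E_{\pi_e}[\delta_t^2].$$
The terms of $g-v=\sum_t\delta_t+\sum_t(Q_t-V_t)$ are orthogonal under $\pi_e$. Hence $\sigma^2$ is at most the variance of one on-policy return.

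### 2.2 Importance Sampling with Markovian Factors

Write $\rho=\pi_e/\pi_b$ and $W_t=\prod_{k\le t}\rho(S_k,A_k)$, with $W_0=1$. Per-decision importance sampling averages $\sum_tW_tR_t$ over the data (Precup et al., 2000). Trajectory-wise importance sampling averages $W_L\,g(H)$. Count-based $\mathrm{RIS}(n)$, in either form, replaces $\pi_b$ by the empirical action frequencies given the current state and the previous $n$ state–action pairs.

**Definition 1.** A *Markovian product estimator* chooses factors $f_t:\mathcal S\times\mathcal A\to[0,\infty)$ and returns
$$\sum_{t=1}^L\sum_{i=1}^m w_t^iR_t^i,\qquad w_t^i=\frac1m\prod_{k\le t}f_k(S_k^i,A_k^i).\tag{1}$$
The factors may depend on all observed states and actions, on both policies, on the dynamics and on independent randomness. They may not depend on rewards. The estimator has *range* $\Lambda$ if every nonzero factor lies in $[e^{-\Lambda},e^{\Lambda}]$.

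Any Markovian estimate $\hat\pi$ computed from states and actions gives such an estimator through $f_t=\pi_e/\hat\pi_t$. The class also allows clipping the one-step ratios and normalizing the weights at each time.

## 3 Sampling Error after Reweighting

For any factors, define the weight on a pair before and after step $t$:
$$p_t(s,a)=\sum_iw_{t-1}^i\mathbf 1\{S_t^i=s,A_t^i=a\},\qquad \hat d_t(s,a)=f_t(s,a)\,p_t(s,a).$$
Let $p_t(s)=\sum_ap_t(s,a)$.

Step $t$ is free of action sampling error when the weight arriving at each state is divided according to $\pi_e$, that is, when $\hat d_t(s,a)=p_t(s)\pi_e(a|s)$. With $f_t=\pi_e/\hat\pi_t$, this requires $\hat\pi_t(a|s)=p_t(s,a)/p_t(s)$. These are *weighted* frequencies, whereas maximum likelihood returns unweighted ones.

This observation explains the role of history. Trajectories with the same full history have the same incoming weight, so among them the two kinds of frequency agree. The price is a separate estimate for each of exponentially many histories. Using the weights directly avoids that price.

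## 4 Forward Regression Importance Sampling

We now define *forward regression importance sampling* (FRIS). Start from $w_0^i=1/m$. For $t=1,\dots,L$, choose $\hat\pi_t$ to maximize $\sum_iw_{t-1}^i\log\pi(A_t^i|S_t^i)$ over all Markovian decision rules, and update the weights. Explicitly,
$$\hat\pi_t(a|s)=\frac{p_t(s,a)}{p_t(s)},\qquad w_t^i=w_{t-1}^i\,\frac{\pi_e(A_t^i|S_t^i)}{\hat\pi_t(A_t^i|S_t^i)}.\tag{2}$$
FRIS returns (1). Under Assumption 1, every weight is positive almost surely. We set $f_t=0$ on pairs not observed at time $t$. The method uses neither $\pi_b$ nor a model. It is a tabular form of sequential balancing, whose origins we discuss in Section 6.

### 4.1 An Example

Take one state, two actions, a uniform $\pi_b$ and deterministic positive rewards. Per-decision $\mathrm{RIS}(L-1)$ gives each observed action prefix its probability under $\pi_e$ and gives unobserved prefixes nothing. It is exact only after all $2^L$ action sequences have appeared.

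FRIS is exact as soon as both actions have appeared at each time step. With high probability, this takes $O(\log L)$ trajectories.

### 4.2 Theoretical Properties of FRIS

Asymptotic variance means the variance of the limiting normal law of $\sqrt m$ times the error, for a fixed MDP. Appendix A proves the following theorem.

**Theorem 1.** *In every finite MDP satisfying Assumption 1:*

*(a) FRIS lies in $[0,L]$. Its absolute bias is at most $L\kappa_m$, and its MSE is at most $(\sigma+L\sqrt{\kappa_m})^2$.*

*(b) If the initial state, transitions and rewards are deterministic, then FRIS equals $v$ whenever every reachable triple is observed. This has probability at least $1-\kappa_m$.*

*(c) FRIS has asymptotic variance $V^\star=\sum_{t=0}^L\mathbf E_{\pi_b}[W_t^2\delta_t^2]$. For every $n$, both forms of count-based $\mathrm{RIS}(n)$ have asymptotic variance at least $V^\star$. Their counts may be kept per time step, or pooled over time if $\pi_b$ is stationary.*

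### 4.3 FRIS on Small Batches

By part (a), a small data set already yields a bounded and nearly unbiased estimate. Such estimates can be averaged. Appendix B proves the resulting bound.

**Theorem 2.** *Suppose Assumption 1 holds and a number $0<d\le d_{\min}$ is known. Let $m_0=\lceil\log(LNm)/d\rceil$, and suppose $m_0\le m$. The average of FRIS over $\lfloor m/m_0\rfloor$ disjoint batches of size $m_0$ satisfies*
$$\mathrm{MSE}\le\frac{2L^2m_0}{m}=O\!\left(\frac{L^2\log(LNm)}{md}\right).$$
*Conversely, let $L\ge2$, $d\le1/4$ and $md\ge1$. Every estimator has MSE $\Omega(L^2/(md))$ on some three-state, two-action problem satisfying Assumption 1 with $d_{\min}\ge d$.*

Each weight in this estimator is still a full product of policy ratios. The only change is that different batches use different estimated policies. The next section shows what happens without that change.

## 5 The Error Plateau

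We use the following family of problems.

- Every state, including the first, is drawn uniformly from $\mathcal S$, independently of the past.
- The behavior policy is uniform.
- The evaluation policy is stationary, with $\rho(s,a)\in[1/2,2]$.
- Rewards are drawn independently given the states and actions, from an unknown distribution on $[0,1]$ for each $(t,s,a)$.

The pairs $X_t=(S_t,A_t)$ are then independent. Their law is $u(x)=1/N$ under $\pi_b$ and $\mu(x)=\rho(x)/N$ under $\pi_e$. The per-step divergence is
$$D=\sum_x\mu(x)\log\rho(x)\le\log2.$$
The *risk* of an estimator is the supremum of its MSE over the reward distributions.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $D_0>0$. There are $c,C>0$, depending only on $\varepsilon$ and $D_0$, with the following property. Take any problem in the family with $D\ge D_0$. Let $\Lambda\ge1$ and $\ell=\log(NL\Lambda)$, and suppose $L\ge C\ell^2$.*

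*(a) If $m\le e^{(1-\varepsilon)DL}$, every Markovian product estimator of range $\Lambda$ has risk at least*
$$\frac{c\,L}{N\ell^3}.$$

*(b) If $m\ge2N\log(NL)$, FRIS has risk at most $9L/N$.*

*(c) If $m\ge e^{(1+\varepsilon)DL}$, FRIS has risk at most $e^{-cL}$.*

For the sample sizes in (a), FRIS has range $L\log(4N)$. With this $\Lambda$ we have $\ell=O(\log(NL))$. The theorem thus determines the height of the plateau up to a cubed logarithm, and it determines the exponent at which the plateau ends. The range enters only through $\log\Lambda$, so estimated probabilities as small as $\exp(-L^{100})$ are covered at the cost of a constant.

**Corollary 1.** *In the setting of Theorem 3, take $k$ independent batches of size $m_0$, where $2N\log(NLk)\le m_0\le e^{(1-\varepsilon)DL}$. Apply the same Markovian product estimator of range $\Lambda$ independently to each batch, and average. The risk is at least $cL/(kN\ell^3)$. Averaging FRIS gives risk at most $10L/(kN)$.*

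In this range, accuracy is governed by the number of fitted policies. The amount of data given to each one matters only through logarithms.

For completeness, we record why the per-decision form is needed.

**Proposition 1.** *Under the conditions of Theorem 3(a), every estimator $\sum_iz_i\,g(H^i)$ with nonnegative, reward-independent weights $z_i$ has risk at least $cL^2$.*

**Idea of the lower bound.** Suppose some factors achieve risk far below $L/N$. Their weights must then be spread over many trajectories, and they must reproduce $\mu$ at most times. This forces $f_t\approx\rho$ on most pairs at most times. A potential function then shows that, at some late time, most of the weight sits on very light trajectories.

The difficulty is the remaining factors, which may be enormous or zero and are chosen after seeing the data. We show that they cannot produce such a large population of light trajectories without also producing a very heavy one. The heavy trajectory contradicts the small risk. Appendix C gives the proof, and Appendix D proves the other statements of this section.

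## 6 Related Work

The benefit of estimating a known sampling distribution is established in causal inference (Hirano et al., 2003) and Monte Carlo integration (Henmi et al., 2007). Hanna et al. (2019, 2021) brought it to MDPs. The closest analysis is that of Zhou et al. (2025), who describe maximum likelihood estimation of the behavior policy as a projection. Our comparison in Theorem 1(c) uses that viewpoint. The quantity $V^\star$ is the known efficiency bound when the environment is not assumed Markovian (Jiang and Li, 2016; Kallus and Uehara, 2020).

Choosing longitudinal weights by balance conditions is also an existing idea (Imai and Ratkovic, 2015; Avagyan and Vansteelandt, 2021; Yiu and Su, 2022). Viviano and Bradic (2021) and Li and Jiang (2026) balance each step against the previous step's weights. Our Lemma 1 is a tabular case of their telescoping decompositions. Those two methods give each observation a free weight, while (2) keeps the weights a product of Markovian policy ratios. We do not claim the balancing principle as new. Our contribution concerns what the product constraint allows and rules out at long horizons.

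Marginalized importance sampling avoids exponential variance by abandoning products of ratios (Liu et al., 2018; Xie et al., 2019). Yin and Wang (2020) prove that a tabular version is asymptotically efficient, and they also average it over batches to obtain tail bounds. Theorem 2 does not improve on their rate. It shows that a near-minimax rate is available with product weights.

Liu et al. (2020) analyze the horizon dependence of importance sampling with the true ratios. Chatterjee and Diaconis (2018) identify the exponential of the Kullback–Leibler divergence as the required sample size when the log ratio concentrates. Proposition 1 and one step of Lemma 5 follow their change-of-measure reasoning. The use of fractional moments is borrowed from the study of directed polymers. To our knowledge, no earlier result gives the plateau for factors optimized on the data.

## 7 Discussion and Future Work

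Our results distinguish correcting action sampling error from averaging out the environment's noise. One Markovian policy does the first with little data. On the family of Section 5, its ability to do the second stalls until the sample size is exponential.

Several questions remain. We have not closed the factor $\ell^3$ in Theorem 3 or removed the range condition. The lower bound concerns one family of dynamics. It does not cover doubly robust estimators, reward-dependent fits, or history-dependent per-decision weights. Corollary 1 treats independently fitted batches, and jointly fitted ones may behave differently. The upper bounds need finite spaces and common support, and extending them to function approximation is open.

## 8 Conclusion

In finite MDPs with common support, a weighted Markovian fit achieves the asymptotic benefit of history-dependent regression importance sampling. On a family with noisy rewards, it is nearly optimal among Markovian product estimators of polynomial range, yet its risk stays at roughly the same level over an exponential range of sample sizes. Fitting separate policies to small batches removes this plateau.

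## References

- Avagyan, V. and Vansteelandt, S. (2021). Stable inverse probability weighting estimation for longitudinal studies. *Scandinavian Journal of Statistics*.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
- Hanna, J. P., Niekum, S. and Stone, P. (2019). Importance sampling policy evaluation with an estimated behavior policy. *ICML*. arXiv:1806.01347.
- Hanna, J. P., Niekum, S. and Stone, P. (2021). Importance sampling in reinforcement learning with an estimated behavior policy. *Machine Learning*.
- Henmi, M., Yoshida, R. and Eguchi, S. (2007). Importance sampling via the estimated sampler. *Biometrika*.
- Hirano, K., Imbens, G. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*.
- Imai, K. and Ratkovic, M. (2015). Robust estimation of inverse probability weights for marginal structural models. *JASA*.
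- Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
- Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- Liu, Y., Bacon, P.-L. and Brunskill, E. (2020). Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *ICML*.
- Precup, D., Sutton, R. and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing. arXiv:2103.01280.
- Xie, T., Ma, Y. and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.
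- Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
- Yiu, S. and Su, L. (2022). Joint calibrated estimation of inverse probability of treatment and censoring weights for marginal structural models. *Biometrics*.
- Zhou, H., Hanna, J. P., Zhu, J., Yang, Y. and Shi, C. (2025). Demystifying the paradox of importance sampling with an estimated history-dependent behavior policy in off-policy evaluation. *ICML*. arXiv:2505.22492.

## Appendix A: Error and Asymptotic Variance of FRIS

This appendix proves Theorem 1. Define the weight lost to unobserved actions by
$$\lambda_t(s,a)=p_t(s)\pi_e(a|s)\mathbf 1\{p_t(s,a)=0\}.$$
By (2),
$$\hat d_t(s,a)=p_t(s)\pi_e(a|s)-\lambda_t(s,a).\tag{3}$$
The total weight therefore starts at one and never increases, and $\sum_{t,s,a}\lambda_t(s,a)\le1$. All weights are positive and the policies have common support, so no weight is lost when every reachable triple is observed.

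**Lemma 1.** *Let $M=\sum_{t=0}^L\sum_iw_t^i\delta_t^i$. Then*
$$\mathrm{FRIS}-v=M-\sum_{t,s,a}\lambda_t(s,a)Q_t(s,a).$$
*Moreover $\mathbf EM=0$. Writing $\sigma_t^2(s,a)=\mathbf E[\delta_t^2\mid S_t=s,A_t=a]$, we have*
$$\mathbf EM^2=\frac{\mathbf E\delta_0^2}{m}+\sum_{t=1}^L\mathbf E\sum_i(w_t^i)^2\sigma_t^2(S_t^i,A_t^i)\le\sigma^2.\tag{4}$$

*Proof.* Multiplying (3) by $Q_t(s,a)$ and summing gives
$$\sum_iw_t^iQ_t(S_t^i,A_t^i)=\sum_iw_{t-1}^iV_t(S_t^i)-\sum_{s,a}\lambda_t(s,a)Q_t(s,a).$$
Substitute this into the definition of $M$. The $V_t$ terms telescope, which proves the identity.

Let $\mathcal F_t$ contain all the data up to and including the actions at time $t$. The weights $w_t^i$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the variables $\delta_t^i$ are independent and centered, and for $t<L$ they are $\mathcal F_{t+1}$-measurable. This gives $\mathbf EM=0$ and the equality in (4).

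We have $\mathbf E[p_{t+1}(s')\mid\mathcal F_t]=\sum_{s,a}\hat d_t(s,a)P_t(s'|s,a)$, where $P_t$ is the transition kernel. Also $\mathbf Ep_1(s)=\Pr(S_1=s)$. Induction using (3) gives $\mathbf E\hat d_t\le d_t^e$. Since $(w_t^i)^2\le w_t^i$, the $t$-th term of (4) is at most $\sum_{s,a}d_t^e(s,a)\sigma_t^2(s,a)=\mathbf E_{\pi_e}\delta_t^2$. ∎

**Proof of Theorem 1(a) and (b).** The total weight at each time is at most one, so FRIS lies in $[0,L]$. The sum $\sum\lambda_tQ_t$ lies in $[0,L]$ and vanishes with probability at least $1-\kappa_m$. Lemma 1 and Minkowski's inequality give (a). In a deterministic environment every $\delta_t$ is zero, which gives (b). ∎

**Proof of Theorem 1(c).** The number $mw_t^i$ is a function $\hat W_t(h)$ of the state–action prefix $h$ of trajectory $i$, and there are finitely many prefixes. Suppose $\hat W_{t-1}\to W_{t-1}$ almost surely on prefixes of positive probability. The strong law gives $p_t(s,a)\to\Pr_{\pi_e}(S_t=s)\pi_b(a|s)$. Thus $\hat\pi_t\to\pi_b$ on reachable triples, and $\hat W_t\to W_t$. By induction this holds for all $t$.

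For each $t$ and $h$, the centered average $m^{-1}\sum_i\mathbf 1\{H^i\text{ begins with }h\}\delta_t^i$ is $O_P(m^{-1/2})$. Grouping $M$ by prefixes and using $\kappa_m\to0$ gives
$$\mathrm{FRIS}-v=\frac1m\sum_iM^\star(H^i)+o_P(m^{-1/2}),\qquad M^\star=\sum_{t=0}^LW_t\delta_t.$$
The variance of $M^\star$ is $V^\star$.

For the comparison, let $\mathcal T$ be the space of sums $\sum_t\phi_t$ of the following kind. Each $\phi_t$ is a square-integrable function of the history through $A_t$, and it has mean zero under $\pi_b$ given the history through $S_t$. Histories here include past rewards. Conditioning shows that $W_t\delta_t$ is orthogonal to $\phi_k$ both for $k\le t$ and for $k>t$. Hence $M^\star\perp\mathcal T$. Furthermore,
$$\sum_tW_tR_t-v-M^\star=\sum_t(W_tQ_t-W_{t-1}V_t)\in\mathcal T,$$
$$W_Lg-\sum_tW_tR_t=\sum_t(W_t-W_{t-1})\sum_{k<t}R_k\in\mathcal T.$$

Count-based $\mathrm{RIS}(n)$ is a smooth function of finitely many sample means near their limits. Consider a conditioning context $z$ of positive probability that ends in state $s$. The error of its estimated probability for action $a$ is the sample mean of
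$$\sum_t\mathbf 1\{\text{the context at time }t\text{ is }z\}\big(\mathbf 1\{A_t=a\}-\pi_b(a|s)\big)\in\mathcal T,$$
divided by a quantity with a positive limit. By the delta method, either form of $\mathrm{RIS}(n)$ has influence function $M^\star+\phi$ for some $\phi\in\mathcal T$. Its asymptotic variance is $V^\star+\mathbf E\phi^2\ge V^\star$. ∎

## Appendix B: Small Batches Are Nearly Minimax Optimal

**Proof of Theorem 2.** There are $k\ge m/(2m_0)$ independent batch estimates. Each lies in $[0,L]$ and has absolute bias at most $L\kappa_{m_0}\le L/m$. Their average has MSE at most $L^2/(4k)+L^2/m^2\le2L^2m_0/m$.

The converse is a standard two-point argument. At the start state, $\pi_b$ takes action $a_1$ with probability $d$, and $\pi_e$ takes it with probability $1/2$. There are two absorbing states, with rewards one and zero, in which both policies always take $a_1$. From the start state, action $a_2$ leads to each with probability $1/2$. Action $a_1$ leads to the rewarding state with probability $1/2\pm\theta$, where $\theta=1/(8\sqrt{md})$.

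Both problems have $d_{\min}=d$, and their values differ by $(L-1)\theta$. The Kullback–Leibler divergence between their data distributions is at most $22md\theta^2<1/2$. Pinsker's inequality and Le Cam's two-point bound give MSE $\Omega(L^2\theta^2)$ on one of them. ∎

## Appendix C: Proof of the Lower Bound

This appendix proves Theorem 3(a). Constants depend only on $\varepsilon$ and $D_0$. Enlarging $C$ in the condition $L\ge C\ell^2$ lets us assume that $L$ exceeds any such constant.

### C.1 Definitions and Reductions

For an array of factors $f$, write $w_t=(w_t^i)_{i\le m}$ and $\bar w_t=\sum_iw_t^i$, and define
$$J(f)=\sum_{t=1}^L\Big(\|\hat d_t-\mu\|_2^2+\|w_t\|_2^2\Big).$$

**Lemma 2.** *A Markovian product estimator with random factors $f$ has risk at least $\mathbf EJ(f)/16$.*

*Proof.* Use Bernoulli rewards with means $r_t(x)=1/2+\xi_t(x)/4$, where the $\xi_t(x)$ are independent uniform signs. The error is
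$$\sum_{t,x}\big(\hat d_t(x)-\mu(x)\big)r_t(x)+\sum_{t,i}w_t^i\big(R_t^i-r_t(X_t^i)\big).$$
Condition on the states, actions and factors, which are independent of $\xi$. The first sum has variance $\frac1{16}\sum_t\|\hat d_t-\mu\|_2^2$. Given $\xi$ as well, the second is centered with variance $\frac3{16}\sum_t\|w_t\|_2^2$. The risk is at least the average MSE over $\xi$. ∎

**A finite set of factors.** Round the logarithm of each nonzero factor to the nearest multiple of $1/(8NL^2)$. Call the resulting array $f'$, and let $\mathcal N$ be the set of all arrays obtainable in this way from arrays of range $\Lambda$. Then $|\mathcal N|\le(16\Lambda NL^2+4)^{NL}$.

Rounding changes each weight by a relative amount at most $\gamma=1/(4NL)$. Since $\|\mu\|_2\le1$, we get $\|\hat d_t'-\mu\|_2\le(1+\gamma)\|\hat d_t-\mu\|_2+\gamma$. Therefore
$$J(f')\le4J(f)+\frac1{8N^2L}.\tag{5}$$

Choose an absolute constant $C_0\ge1$ such that $\Gamma=C_0NL\ell$ satisfies $100\,L\,2^{NL}|\mathcal N|\le e^\Gamma$. For a constant $K\ge4$ to be fixed later, put
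$$J_*=\frac{L}{KN\ell^3},\qquad \Delta=\sqrt{\Gamma J_*}=\frac L\ell\sqrt{\frac{C_0}K}.$$
Call $f\in\mathcal N$ *good* on a data set if $J(f)\le J_*$. We will show that, with probability at least $1/2$, no array is good.

A good array satisfies
$$\sum_{t=1}^L\|\hat d_t-\mu\|_1\le\Delta,\qquad \max_{t,i}w_t^i\le\sqrt L,\qquad \bar w_L\le2\sqrt L,\qquad \sum_{t=0}^L\|w_t\|_2^2\le2J_*.\tag{6}$$
The first three bounds follow from the definition of $J$ and Cauchy–Schwarz. For the last, some time $t$ contributes at most $J_*/L\le1/(4N)$ to $J$. At that time $\bar w_t\ge1/2$, so $1/(4m)\le\|w_t\|_2^2\le J_*/L$. Hence $\|w_0\|_2^2=1/m\le J_*$.

### C.2 Good Factors Put Most Weight on Light Trajectories

Fix $\tau\in(0,1)$, to be chosen later. Define
$$G(w)=w\log(1+w/\tau),\qquad B=1+\log(1+2\sqrt L/\tau).$$
The function $G$ is nonnegative, vanishes at zero, and is $B$-Lipschitz on $[0,2\sqrt L]$. Let $\bar G(w)=\sum_xu(x)G(\rho(x)w)$.

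**Lemma 3.** *With probability at least $0.98$, every good $f\in\mathcal N$ satisfies*
$$\sum_{t=1}^L\|p_t-u\|_1\le3\Delta,\qquad \sum_{t=1}^L\sum_x|f_t(x)-\rho(x)|\,p_t(x)\le7\Delta,\tag{7}$$
$$\sum_{t=1}^L\sum_i\Big(G\big(\rho(X_t^i)w_{t-1}^i\big)-\bar G(w_{t-1}^i)\Big)\ge-2B\Delta.\tag{8}$$

*Proof.* Fix $f\in\mathcal N$. Then $w_{t-1}$ depends only on the data before time $t$. Let $\psi_t(w,x)$ be functions whose oscillation in $x$ is at most $2bw$, for some $b>0$. Put
$$\Psi=\sum_{t,i}\Big(\psi_t(w_{t-1}^i,X_t^i)-\sum_xu(x)\psi_t(w_{t-1}^i,x)\Big).$$
Applying Hoeffding's lemma conditionally at each time gives, for every $\theta>0$,
$$\mathbf E\exp\Big(\theta\Psi-\tfrac12\theta^2b^2\sum_t\|w_{t-1}\|_2^2\Big)\le1.$$
Take $\theta=\Delta/(bJ_*)$ and use (6). Markov's inequality yields
$$\Pr(f\text{ is good and }\Psi\ge2b\Delta)\le e^{-\Gamma}.$$

Apply this bound with $b=1$ to $\psi_t(w,x)=w\,\xi_t(x)$, for each of the $2^{NL}$ sign arrays $\xi$. Apply it also with $b=B$ to $\psi_t(w,x)=-G(\rho(x)w)\mathbf 1\{w\le\sqrt L\}$. A union bound over these choices and over $\mathcal N$ costs at most $0.02$.

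Outside the exceptional event, every good $f$ satisfies (8) and $\sum_t\|p_t-\bar w_{t-1}u\|_1\le2\Delta$. We have $\bar w_0=1$ and $|\bar w_t-1|\le\|\hat d_t-\mu\|_1$, so the first part of (7) follows from (6). The second part follows from the identity $(f_t-\rho)p_t=(\hat d_t-\mu)-\rho\,(p_t-u)$ and $\rho\le2$. ∎

**Lemma 4.** *Let $U_t=\sum_iw_t^i\mathbf 1\{w_t^i\ge\tau\}$. On the event of Lemma 3, every good $f$ satisfies*
$$\sum_{t=0}^{L-1}U_t\le\frac{2B}{D}\big(2\sqrt L+9\Delta\big).$$

*Proof.* Put $q=w/(w+\tau)$. Concavity of the logarithm gives
$$\bar G(w)-G(w)=w\sum_x\mu(x)\log\big(1-q+q\rho(x)\big)\ge wqD\ge\frac D2\,w\,\mathbf 1\{w\ge\tau\}.$$
Let $\Phi_t=\sum_iG(w_t^i)$. By (6) and the Lipschitz bound,
$$\Phi_t\ge\sum_iG\big(\rho(X_t^i)w_{t-1}^i\big)-B\sum_x|f_t(x)-\rho(x)|\,p_t(x).$$
Subtract $\Phi_{t-1}$, sum over $t$, and apply (7) and (8). This gives
$$\Phi_L-\Phi_0\ge\frac D2\sum_{t=0}^{L-1}U_t-9B\Delta.$$
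Finally, $\Phi_0\ge0$ and $\Phi_L\le B\bar w_L\le2B\sqrt L$. ∎

### C.3 Many Light Trajectories Force a Heavy One

For $\eta>0$, define the exceptional pairs at time $k$ by
$$\mathcal E_k(f)=\{x:|f_k(x)/\rho(x)-1|>\eta\}.$$
The next lemma places no restriction on the factors at these pairs.

**Lemma 5.** *There are constants $\alpha\in(0,1)$, $\eta\in(0,1/10)$ and $\beta>0$ with the following property, for all large $L$ and all $m\le e^{(1-\varepsilon)DL}$. Let $f$ be deterministic with*
$$\sum_{k=1}^Lu(\mathcal E_k(f))\le\beta L.\tag{9}$$
*Let $(1-\varepsilon/4)L\le t\le L$ and $z>0$. Put $Y=z\prod_{k\le t}f_k(X_k)$, where the $X_k$ are independent with law $u$. Then*
$$\mathbf E\big[Y^\alpha\mathbf 1\{Y\le1\}\big]\le\frac2m+10L\Pr(Y>1).$$

*Proof.* We choose $\alpha$ and $\eta$ in Step 2, independently of $\beta$, and then take $\beta$ small enough for Step 1.

*Step 1: condition on the exceptional times.* Call $k\le t$ *irregular* if $u(\mathcal E_k)>\eta$ or $X_k\in\mathcal E_k$. There are at most $\beta L/\eta\le\varepsilon L/8$ times of the first kind. The number of the second kind is a sum of independent indicators with mean at most $\beta L$. By Chernoff's bound, it exceeds $\varepsilon L/8$ with probability at most
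$$(8e\beta/\varepsilon)^{\varepsilon L/8}\le2^{-L}\le1/m.$$
This event contributes at most $1/m$ to the expectation.

Now condition on a set of at most $\varepsilon L/4$ irregular times and on the values of $X_k$ at those times. At least $(1-\varepsilon/2)L$ coordinates remain. Their conditional law $P$ is the product of the laws $P_k=u(\cdot\mid\mathcal E_k^c)$. It suffices to prove
$$\mathbf E_P\big[Y^\alpha\mathbf 1\{Y\le1\}\big]\le\frac1m+10L\,P(Y>1).\tag{10}$$
This is immediate if $Y$ is identically zero, so assume otherwise. Each remaining factor lies in $[0.45,2.2]$. Changing one remaining coordinate therefore changes $Y$ by a factor of at most five.

*Step 2: tilt.* Let $Z=\mathbf E_PY^\alpha$, and define $\tilde P$ by $d\tilde P/dP=Y^\alpha/Z$. It is a product law whose marginals have densities $f_k^\alpha/\mathbf E_{P_k}f_k^\alpha$ with respect to $P_k$.

On $\mathcal E_k^c$ we have $f_k^\alpha=\rho+O(\eta+1-\alpha)$. Also, $P_k$ is within total variation distance $\eta$ of $u$, and $\mathbf E_u\rho=1$. Each marginal density thus equals $\rho+O(\eta+1-\alpha)$, and
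$$\mathrm{KL}(\tilde P_k\|P_k)=\mathbf E_u[\rho\log\rho]+O(\eta+1-\alpha)=D+O(\eta+1-\alpha).$$
The implied constants are absolute because $\rho\in[1/2,2]$. Choose $\eta$ and $1-\alpha$ so that the error term is at most $\varepsilon D_0/4$.

Under $\tilde P$, the variable $\log(d\tilde P/dP)$ then has mean at least $(1-3\varepsilon/4)DL$. It is a sum of at most $L$ independent terms, each with range at most $\log5$, so its variance is at most $L$. For large $L$, Chebyshev's inequality gives
$$\tilde P(Y^\alpha/Z\ge m)>1/2.\tag{11}$$

*Step 3: two cases.* Suppose $\tilde P(Y\le1)\ge1/2$. By (11), some outcome has both $Y\le1$ and $Y^\alpha/Z\ge m$. Hence $Z\le1/m$, which proves (10).

Suppose instead that $\tilde P(Y\le1)<1/2$. For a function $F$ of independent coordinates, the Efron–Stein inequality states that $\mathrm{Var}\,F\le\frac12\sum_k\mathbf E(F-F^{(k)})^2$, where $F^{(k)}$ resamples coordinate $k$. Applying it under $\tilde P$ to $F=\mathbf 1\{Y\le1\}$ gives
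$$\tfrac12\tilde P(Y\le1)\le\mathrm{Var}\,F\le\sum_k\Pr\big(Y>1,\ Y^{(k)}\le1\big)\le L\,\tilde P(1<Y\le5).$$
Multiplying by $2Z$ yields
$$\mathbf E_P\big[Y^\alpha\mathbf 1\{Y\le1\}\big]\le2L\,\mathbf E_P\big[Y^\alpha\mathbf 1\{1<Y\le5\}\big]\le10L\,P(Y>1),$$
which again proves (10). ∎

**Lemma 6.** *With probability at least $0.98$, the following holds for every $f\in\mathcal N$ satisfying (9) and every $t\in[(1-\varepsilon/4)L,L]$:*
$$\max_iw_t^i\le\sqrt L\quad\Longrightarrow\quad\sum_i(w_t^i)^\alpha<20L^{3/2}\Gamma.$$

*Proof.* Fix $f$ and $t$. The variables $Y_i=w_t^i/\sqrt L$ are independent copies of a variable $Y$ as in Lemma 5. Put $\theta=1/(20L)$. Since $e^y\le1+2y$ on $[0,1]$, that lemma gives
$$\mathbf E\big[e^{\theta Y^\alpha}\mathbf 1\{Y\le1\}\big]\le\Pr(Y\le1)+2\theta\Big(\frac2m+10L\Pr(Y>1)\Big)=1+\frac{4\theta}m.$$
By independence and Markov's inequality,
$$\Pr\Big(\max_iY_i\le1,\ \sum_iY_i^\alpha\ge20L\Gamma\Big)\le e^{4\theta-\Gamma}\le2e^{-\Gamma}.$$
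Take a union bound over $f$ and $t$, and use $L^{\alpha/2}\le\sqrt L$. ∎

### C.4 Proof of Theorem 3(a)

Take $\alpha,\eta,\beta$ from Lemma 5, and set
$$\tau=(40L^{3/2}\Gamma)^{-1/(1-\alpha)}.$$
Then $B\le C_1\ell$ for a constant $C_1$ that does not depend on $K$. Recall that $\ell\Delta=L\sqrt{C_0/K}$. We can therefore choose $K$, and then $C$, so large that
$$\frac{34\Delta}{\eta}\le\beta L,\qquad \Delta\le\frac{\varepsilon L}{100},\qquad \frac{2B}{D_0}\big(2\sqrt L+9\Delta\big)\le\frac{\varepsilon L}{100},\qquad J_*\ge\frac1{4N^2L}.$$

The events of Lemmas 3 and 6 hold together with probability at least $1/2$. Suppose that they hold and that some $f\in\mathcal N$ is good.

We first check (9). If $x\in\mathcal E_t(f)$, then either $p_t(x)<u(x)/2$ or $|f_t(x)-\rho(x)|\,p_t(x)\ge\eta u(x)/4$. By (7),
$$\sum_tu(\mathcal E_t(f))\le6\Delta+\frac{28\Delta}\eta\le\beta L.$$

Next, Lemma 4 and (6) give $\sum_{t<L}\big(U_t+|\bar w_t-1|\big)\le\varepsilon L/50$. At most $\varepsilon L/25$ of these terms exceed $1/2$. Hence some $t\in[(1-\varepsilon/4)L,L-1]$ has $\bar w_t-U_t\ge1/2$. At this time,
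$$\sum_i(w_t^i)^\alpha\ge\tau^{\alpha-1}\sum_iw_t^i\mathbf 1\{w_t^i<\tau\}\ge\tfrac12\tau^{\alpha-1}=20L^{3/2}\Gamma.$$
All weights are at most $\sqrt L$ by (6), so this contradicts Lemma 6.

Thus, with probability at least $1/2$, every array in $\mathcal N$ has $J>J_*$. On that event, (5) shows that every array of range $\Lambda$ has $J\ge J_*/8$, however it was chosen. By Lemma 2, the risk is at least $J_*/256=L/(256KN\ell^3)$. ∎

## Appendix D: Upper Bounds and Consequences

In the family of Section 5, $V_t(s)$ is a mean reward in $[0,1]$ plus a constant. Hence $\mathbf E\delta_0^2\le1/4$ and $\sigma_t^2(s,a)\le1/2$. Put $y_t=\mathbf E\|w_t\|_2^2$ for the FRIS weights. Lemma 1 gives
$$\mathrm{MSE}(\mathrm{FRIS})\le\frac1{2m}+\sum_{t=1}^Ly_t+2L^2\Pr(\text{some weight is lost}).\tag{12}$$

**Proof of Theorem 3(b).** On $[1/2,2]$ we have $\rho^2\le\frac52\rho-1$. Therefore $\sum_a\pi_e(a|s)^2\le3/(2|\mathcal A|)$. By (3),
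$$\|w_t\|_2^2\le\sum_{s,a}\hat d_t(s,a)^2\le\frac3{2|\mathcal A|}\sum_sp_t(s)^2.$$
The states at time $t$ are independent and uniform given the past, and the total weight is at most one. So $\mathbf E\sum_sp_t(s)^2\le y_{t-1}+1/|\mathcal S|$, and
$$y_t\le\tfrac34y_{t-1}+\frac3{2N}.$$
Since $y_0=1/m\le1/N$, induction gives $y_t\le6/N$. Here $d_{\min}=1/N$, so $\kappa_m\le1/(NL)$. Substituting in (12) gives risk at most $9L/N$. ∎

**The range of FRIS.** Each nonzero factor is at least $\min\pi_e\ge1/(2N)$. Consequently $w_{t-1}^i\ge(2N)^{-L}/m$. Since $w_t^i\le1$, each factor is at most $m(2N)^L$. For the sample sizes in Theorem 3(a), $m\le2^L$, so this is at most $(4N)^L$.

**Proof of Theorem 3(c).** Put $\theta=\varepsilon D_0<1$ and $\gamma=\theta^2/8$. Hoeffding's lemma gives
$$\mathbf E_{\pi_b}W_t^{1+\theta}=\mathbf E_{\pi_e}W_t^\theta\le\exp\big(L(\theta D+\theta^2/4)\big).$$
Since $\theta\log m\ge(\theta D+\theta^2)L$, Markov's inequality and a union bound give
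$$\Pr\Big(\max_{1\le t\le L,\,i}W_t^i/m>e^{-2\gamma L}\Big)\le L\exp\big(-\tfrac34\theta^2L+4\gamma L\big)=Le^{-2\gamma L}.$$

Suppose the weights at time $t-1$ sum to one and are all at most $e^{-\gamma L}$. This is true at time zero. Hoeffding's inequality shows that $|Np_t(x)-1|\le\gamma/4$ for every $x$, except with conditional probability at most $2N\exp(-\gamma^2e^{\gamma L}/(8N^2))$. When this holds, no weight is lost at time $t$, and $f_t\le e^\gamma\rho$.

By induction, outside these exceptional events no weight is ever lost, and $w_t^i\le e^{\gamma t}W_t^i/m\le e^{-\gamma L}$ for all $t$ and $i$. For $L\ge C\ell^2$, the exceptional events have total probability at most $e^{-\gamma L}$. Thus $y_t\le2e^{-\gamma L}$, and (12) is at most $e^{-\gamma L/2}$. ∎

**Proof of Corollary 1.** Averaging $k$ independent copies of an estimator preserves its bias and divides its variance by $k$. The MSE therefore falls by a factor of at most $k$, and Theorem 3(a) gives the lower bound.

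For FRIS, the variance of the average is at most $9L/(kN)$ by Theorem 3(b). Its squared bias is at most $(L\kappa_{m_0})^2\le1/(Nk^2)^2\le L/(kN)$. ∎

**Proof of Proposition 1.** Consider the deterministic rewards $r=1$ and $r'=\log(2\rho)/\log4$, both in $[0,1]$. Their values are $L$ and $v'=L(D+\log2)/\log4\le L$. The weights $z_i$ are the same for both.

By Markov's inequality and a union bound, $\max_iW_L^i\le2m$ with probability at least $1/2$. Put $\gamma=\varepsilon D_0/4$. On this event, and for large $L$, every observed return under $r'$ is at most
$$\frac{\log(2m)+L\log2}{\log4}\le v'-2\gamma L.$$
If $\sum_iz_i\ge1+\gamma$, the error under $r$ is at least $\gamma L$. Otherwise the estimate under $r'$ is at most $(1+\gamma)(v'-2\gamma L)\le v'-\gamma L$. The two MSEs therefore sum to at least $\gamma^2L^2/2$, and one of them is at least $\gamma^2L^2/4$. ∎
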